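# Batch Statistics Are Sufficient for Universal Function Approximation in Untrained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) has two ingredients: learned scales and shifts, and statistics measured on a batch. Learning the scales and shifts is known to make networks with random weights universal. We prove that the statistics alone suffice. All weights stay random, all scales equal one, and all shifts equal zero. For every continuous target, we construct a batch such that a sufficiently large network, normalized on this batch, approximates the target up to an affine change of its scalar output. The batch does not depend on the weights, and it works for all but an arbitrarily small fraction of initializations. For ReLUs, it consists of input examples divided by their labels. For SiLU, GELU, and softplus, we show that an untrained network and a batch of polynomial size can execute any arithmetic circuit of logarithmic depth and any ReLU network of fixed depth with polynomially bounded weights. Our architectures are feed-forward and alternate between activation layers and stacks of linear BN layers.

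## 1 Introduction

Batch Normalization (Ioffe & Szegedy, 2015) was introduced to ease optimization, but it also affects what a network can represent. Frankle et al. (2021) reached nontrivial image classification accuracy by training nothing except its scales and shifts. Giannou et al. (2023) and Burkholz (2024) explained this by reconstructing arbitrary targets inside random fully-connected and convolutional networks.

These constructions absorb the batch statistics into the learned parameters, so they would work equally well if no normalization took place. They tune about one parameter per target weight, and they solve equations whose coefficients are the random weights. Every new initialization therefore needs a new solution.

We ask what the normalization itself can express. We remove the trainable parameters and only choose the batch on which means and variances are measured. One might expect little from this, since a neuron sees just two moments of a random projection. Yet the small effects of many layers accumulate in a way that hardly depends on the weights. A batch can thus specify a function, and a network that has never been trained or inspected will compute it.

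**Contributions** 1) We prove that untrained ReLU networks with BN are universal approximators when only the batch is chosen (Theorem 2.2). 2) We show that batches can encode deep computations at polynomial cost (Theorem 2.3 and Corollary 2.4). 3) Both results hold at finite width, and the batch is independent of the weights. This is impossible for scales and shifts without batch statistics.

### 1.1 Related work

**Training only BN** Giannou et al. (2023) and Burkholz (2024) are closest to our question. From the latter we take the use of consecutive linear BN layers and the idea of linearizing activations with shifts. In both works, the number of quantities that must be fitted to the weights grows with the target. We need two, at the output.

**Signal propagation with BN** Yang et al. (2019) derived the mean-field dynamics of random BN networks and the exponential growth of their gradients. Daneshmand et al. (2021) and Meterez et al. (2024) proved that linear BN layers orthogonalize a batch. Lemma 2.1 is a version of this whitening effect, which we use as a tool and prove in the form we need. The idea that inverse covariances single out functions that vanish on the data comes from the Christoffel function (Lasserre & Pauwels, 2016); see also Livni et al. (2013). Obtaining products from a Taylor expansion of the activation is classical (e.g., Lin et al., 2017).

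**Adapting statistics** Recomputing BN statistics on new data is a standard method for domain adaptation (Li et al., 2016; Nado et al., 2020). We study the expressive power of this operation.

**Programming random networks** Random networks can be steered by pruning (Malach et al., 2020), by input offsets (Englert & Lazić, 2022), and by soft prompts, which make random transformers universal (Hsu & Lai, 2026). In each case, the control is computed from the realized weights. Ours is computed from the target alone.

## 2 Universal approximation

Our argument has three parts. Linear BN layers amplify the features that are constant on the batch. A batch on a level set therefore selects the function that defines this set. Finally, groups of batch points of very different magnitude act at different depths, which lets us compose such selections.

### 2.1 Background and notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms. On a hidden layer of width $m$, we use $\langle u,v\rangle=\frac1m\sum_j u_jv_j$ and the associated norm $|u|$. All weights are independent centered Gaussians with variance $1/\text{fan-in}$. A row of weights is thus a random linear form $g_j$, with $g_j(u)\sim N(0,|u|^2)$ for hidden features $u$.

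Let $X$ be a batch of $B$ inputs. A layer that receives features $u(x)$ with batch mean $\bar u$ computes

$$z_j(x)=s_j\,g_j(u(x)-\bar u),\qquad s_j=\big(\nu+\operatorname{Var}_{p\in X}g_j(u(p))\big)^{-1/2}. \tag{1}$$

This is BN with scale one, shift zero, and the usual stabilizing constant $\nu\in(0,1/4]$. He initialization amounts to halving $\nu$. The statistics come from $X$ alone and are then applied to any query $x$. Each $z_j$ has batch mean zero and batch variance below one, so

$$|z(p)|\le\sqrt B\qquad\text{for all }p\in X. \tag{2}$$

A *linear layer* outputs $z$, and an *activation layer* outputs $\phi(z)$. A *stack* is a sequence of linear layers. A *block* is an activation layer followed by a stack. One last random row, without normalization, produces the scalar output $F_X$. Constants $c,C>0$ depend only on $\nu$ and $\phi$ and may change between occurrences.

A point $x\in[-1,1]^d$ is presented as $\hat x=(x,1)$, padded with zeros if the input dimension is larger. Throughout, $\epsilon,\delta\in(0,1)$. We say that $X$ **$\epsilon$-programs** $f$ if there are $a,b\in\mathbb R$ with

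$$\sup_{x\in[-1,1]^d}|aF_X(\hat x)+b-f(x)|\le\epsilon .$$

The two scalars may depend on the weights. Some such freedom is unavoidable, because $F_X$ and $-F_X$ have the same distribution.

### 2.2 Stacks of linear layers

Once the batch is fixed, a stack computes an affine map $u\mapsto A(u-\bar u)$.

**Lemma 2.1** (Action of a stack). *Let fixed features enter a stack of depth $T$ and width $m$. Let $E$ be a $D$-dimensional subspace that contains their differences on $X$. Let their batch covariance $\Sigma$ have eigenvalues $\sigma_i$ and trace $\tau_0\in(0,4]$. Assume $T\ge\log_2(8/\tau_0)$ and $m\ge C(TD)^2(D+\log(2T/\delta))$. There is a random gain $\Lambda>0$, which does not depend on $E$, such that the following hold with probability at least $1-\delta$.*

*(i) For all $w,\ell\in E$ with $\ell\neq0$,*

$$\frac{c\,\langle\ell,w\rangle}{\sqrt{\Lambda^{-2}|\ell|^2+B\langle\ell,\Sigma\ell\rangle}}\le|Aw|\le2\Lambda|w| .$$

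*(ii) With $\log_+=\max\{\log,0\}$,*

$$\Big|\sum_i\log(1+\Lambda^2\sigma_i)-2(1-\nu)T\Big|\le C\Big(B\log B+\log_+\Lambda+\log\frac8{\tau_0}\Big).$$

By (i), directions that are orthogonal to the batch differences gain a factor of order $\Lambda$, while the batch stays bounded by (2). By (ii), $\Lambda$ grows exponentially with depth, at a rate that the batch controls.

### 2.3 One block for any continuous target

**Theorem 2.2** (Universality of batch statistics). *For every continuous $f:[-1,1]^d\to\mathbb R$ and all $\epsilon,\delta$, there are a batch $X\subset\mathbb R^{d+1}$ and numbers $N_0,T_0$ with the following property. Take a ReLU layer of width $N\ge N_0$, followed by a stack of depth $T\ge T_0$ and width $m\ge C(TN)^2(N+\log(2T/\delta))$. Then $X$ $\epsilon$-programs $f$ with probability at least $1-\delta$.*

The batch is

$$X=\{\pm\hat x_i/y_i\},$$

where the $x_i$ form a fine net of the cube and the labels $y_i$ are values of $f$, slightly smoothed and shifted to be positive. Its mean is zero, so the ReLU features are positively homogeneous. A homogeneous function that is constant on $X$ takes values proportional to $y_i$ at the points $\hat x_i$. The stack amplifies exactly these functions. In this sense, one forward pass through an untrained network interpolates a labeled data set.

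**Could fixed scales and shifts do the same?** Suppose we replace the statistics by numbers that are chosen independently of the weights. The distribution of the network function $F$ is then invariant under permutations of the input coordinates. If $F$ approximates $x\mapsto x_i$ up to an affine map with error below $1/2$, its increment between $-e_i$ and $e_i$ is strictly larger in magnitude than along every other axis. These $d$ events are disjoint and equally likely, so each has probability at most $1/d$.

**Convolutions.** Let the first layer be an unpadded convolution with an additional constant input channel, and let all later filters be $1\times1$. A batch of filter-sized images produces the statistics (1). Theorem 2.2 then gives an untrained CNN that evaluates any prescribed continuous function on all patches of a test image.

### 2.4 Polynomial size for deep targets

A net of the cube has exponentially many points. We can avoid this cost when the target has a short computation.

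A *quadratic network* of width $n>d$ and depth $L$ starts from $h_0=(x,1,0,\dots,0)\in\mathbb R^n$, computes $h_k=q_k(h_{k-1})$, and ends with $h_L=f(x)e_1$. Each coordinate of $q_k$ is a quadratic form with coefficients in $[-M,M]$, where $M\ge1$. The constant coordinate provides affine maps, so this class contains the arithmetic circuits with weighted sums and binary products.

We call $\phi\in C^3(\mathbb R)$ *admissible* if

$$\phi(z)-\phi(-z)=z,\qquad\phi''(0)\ne0,\qquad|\phi'|\le2,$$

and $\phi'',\phi'''$ are bounded. SiLU, GELU, and softplus are admissible. The *size* of a construction is the maximum of its input dimension, width, depth, and batch size.

**Theorem 2.3** (Batches as programs). *Let $\phi$ be admissible. For all $n,L,M,\epsilon,\delta$, there are an architecture of constant hidden width, consisting of one linear layer and $L$ blocks, and an explicit assignment of a batch $X_f$ to every quadratic network $f$ with these parameters. The size is at most*

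$$\Big(n\,2^L\log\frac{2M}{\epsilon\delta}\Big)^C .$$

*The assignment does not depend on the weights. With probability at least $1-\delta$, $X_f$ $\epsilon$-programs $f$ simultaneously for all such $f$.*

The construction combines three devices.

- **Examples.** For each $k$, the batch contains $n(n+3)/2$ input-output pairs of $q_k$, written into the padding coordinates. Their features after activation layer $k$ nearly span the linear and quadratic features of the query, minus its correct output. The stack suppresses this span and leaves the output.
- **Delay.** The examples of $q_k$ enter the network with a tiny amplitude. They are amplified by each stack and become effective only in block $k$.
- **Clock.** The delay requires us to predict the gains without knowing the weights. We add a large set of orthogonal batch points, which fixes the gains through Lemma 2.1(ii).

**Corollary 2.4** (ReLU targets). *Consider ReLU networks with $L_0\ge1$ hidden layers, with input dimension and width at most $n$, in which the weights and bias of every neuron, including the output, have $\ell_1$-norm at most $M\ge1$. An untrained network with admissible activation can be $\epsilon$-programmed to all of them, in the sense of Theorem 2.3, with size*

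$$\big(2n\log(2/\delta)\big)^C\,\big(2L_0M^{L_0+1}/\epsilon\big)^{CL_0}.$$

At fixed depth, this is polynomial in $n$, $M$, and $1/\epsilon$. For comparison, linear models on random features need exponentially many features or exponentially large coefficients for a single ReLU neuron under Gaussian inputs (Yehudai & Shamir, 2019).

**Activations in every layer.** For ReLU, SiLU, GELU, and softplus, $\phi(z+\beta)-\beta\to z$ uniformly on compact sets as $\beta\to\infty$. The next normalization, or the scalar $b$, removes the added constant. Our proofs use finitely many batches. By continuity, the results thus persist with $2\epsilon$ and $2\delta$ if every linear layer receives an activation and one common, sufficiently large frozen shift.

## 3 Conclusions

The batch statistics of a random network can determine the function it computes. Training and access to the weights are unnecessary apart from two output scalars, and circuits of logarithmic depth can be encoded at polynomial cost. Recomputing statistics is therefore a fully expressive operation in the architectures that we study.

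These are representation results, and we report no experiments. Theorem 2.3 pads the input, uses batch entries with an exponentially large dynamic range, and pays exponentially for the target depth. We have not settled whether the results hold with an activation in every layer and all shifts equal to zero.

## References

- R. Burkholz. Batch normalization is sufficient for universal function approximation in CNNs. ICLR, 2024.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- H. Daneshmand, A. Joudaki, F. Bach. Batch normalization orthogonalizes representations in deep random networks. NeurIPS, 2021.
- M. Englert, R. Lazić. Adversarial reprogramming revisited. NeurIPS, 2022.
- J. Frankle, D. Schwab, A. Morcos. Training BatchNorm and only BatchNorm. ICLR, 2021.
- A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. COLT, 2023.
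- A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- S. Ioffe, C. Szegedy. Batch normalization. ICML, 2015.
- J. B. Lasserre, E. Pauwels. Sorting out typicality with the inverse moment matrix SOS polynomial. NeurIPS, 2016.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
- Y. Li et al. Revisiting batch normalization for practical domain adaptation. arXiv:1603.04779, 2016.
- H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? J. Stat. Phys., 2017.
- R. Livni et al. Vanishing component analysis. ICML, 2013.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis. ICML, 2020.
- A. Meterez et al. Towards training without depth limits: Batch normalization without gradient explosion. ICLR, 2024.
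- Z. Nado et al. Evaluating prediction-time batch normalization for robustness under covariate shift. arXiv:2006.10963, 2020.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- G. Yang et al. A mean field theory of batch normalization. ICLR, 2019.
- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

## A Appendix

We use three standard results.

**(T1)** For $m$ i.i.d. vectors in $\mathbb R^D$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C\sqrt{(D+\log(2/\delta))/m}$ of its mean in operator norm with probability $1-\delta$, provided this bound is at most one (Vershynin, 2012, Remark 5.40).

**(T2)** Let a set of vectors of norm at most $R$ have covering numbers $\mathcal N(t)$. A Gaussian row satisfies $\mathbb E\sup_e|g(e)|\le C\int_0^R\sqrt{\log(2\mathcal N(t))}\,dt$ on this set (Dudley's inequality; Vershynin, 2018, Section 8.1).

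**(T3)** A nonzero quadratic polynomial $q$ in Gaussian variables satisfies $\Pr(|q|\le t\,(\mathbb Eq^2)^{1/2})\le C\sqrt t$ (Carbery & Wright, 2001).

### A.1 Proof of Lemma 2.1

*Proof.* **One layer.** Let $A_l$ be the linear part of the first $l$ layers, restricted to $E$, with $A_0=I$. Suppose that it is injective, and view it as a bijection onto its image. The batch covariance there is $A_l\Sigma A_l^*$. Denote its eigenvalues by $\lambda_i$, its trace by $\tau_l\le4$, and its largest eigenvalue by $\mu_l$.

In an orthonormal eigenbasis, a row of the next layer is a standard Gaussian vector $g$, and its batch variance is $Q=\sum_i\lambda_ig_i^2$. Let $\mathbb E_i$ be expectation weighted by $g_i^2$, and put

$$\psi=\mathbb E(\nu+Q)^{-1},\qquad\psi_i=\mathbb E_i(\nu+Q)^{-1}.$$

Gaussian integration by parts gives $\psi_i=\psi-2\lambda_i\mathbb E_i(\nu+Q)^{-2}$. Hence

$$\frac{\psi}{\psi_i}=1+b_i\lambda_i,\qquad b_i=\frac{2\,\mathbb E_i(\nu+Q)^{-2}}{\mathbb E_i(\nu+Q)^{-1}}.$$

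We have $\mathbb E_iQ=\tau_l+2\lambda_i\le3\tau_l$ and $\operatorname{Var}_iQ\le6\mu_l\tau_l$. Jensen's inequality and a second-order Taylor expansion around $\tau_l$ give, respectively,

$$\psi_i\ge\frac1{\nu+3\tau_l}\ge\frac1{13},\qquad\frac2{13}\le b_i\le\frac2\nu, \tag{3}$$

$$\psi_i=\frac1{\nu+\tau_l}+O(\mu_l),\qquad b_i=\frac2{\nu+\tau_l}+O(\mu_l). \tag{4}$$

Let $R$ be the linear part of the next layer on $A_lE$. Then $R^*R$ is the empirical second moment of $m$ copies of the sub-Gaussian vector $g/\sqrt{\nu+Q}$. Its mean is $\operatorname{diag}(\psi_i)$. Set $\eta=1/(2TD)$. By (T1) and (3), with conditional probability $1-\delta/T$,

$$e^{-\eta}\operatorname{diag}(\psi_i)\preceq R^*R\preceq e^{\eta}\operatorname{diag}(\psi_i). \tag{5}$$

In particular, $A_{l+1}$ is injective. From now on, assume that (5) holds in all layers.

**Part (i).** Let $\Lambda_l^2$ be the product of the numbers $\psi$ over the first $l$ layers, and let $\Lambda=\Lambda_T$. These depend only on the batch covariances, and so not on $E$.

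Put $P_l=\Lambda_l^2(A_l^*A_l)^{-1}$. By (5), $P_{l+1}$ lies between $e^{-\eta}$ and $e^\eta$ times

$$P_l+\Lambda_l^2A_l^{-1}\operatorname{diag}(b_i\lambda_i)(A_l^{-1})^*.$$

Since $A_l^{-1}\operatorname{diag}(\lambda_i)(A_l^{-1})^*=\Sigma$, induction and (3) yield

$$e^{-\eta T}(I+c\kappa\Sigma)\preceq P_T\preceq e^{\eta T}(I+C\kappa\Sigma),\qquad\kappa=\sum_{l<T}\Lambda_l^2. \tag{6}$$

Next, $\tau_{l+1}\ge e^{-\eta}\sum_i\lambda_i\psi_i$ and (3) imply $1/\tau_{l+1}\le1/(2\tau_l)+6$. Thus $\tau_l\ge1/13$ for $l\ge\log_2(8/\tau_0)$. As $\Sigma$ has rank below $B$, we obtain

$$\tfrac1{13}\le\tau_T=\Lambda^2\operatorname{tr}(P_T^{-1}\Sigma)\le CB\Lambda^2/\kappa .$$

Also $\kappa\ge\Lambda_{T-1}^2\ge\nu\Lambda^2$. Therefore

$$\nu\Lambda^2\le\kappa\le CB\Lambda^2. \tag{7}$$

On $E$, it follows that $A^*A\preceq4\Lambda^2I$ and $(A^*A)^{-1}\preceq C(\Lambda^{-2}I+B\Sigma)$. Together with $\langle\ell,w\rangle^2\le\langle\ell,(A^*A)^{-1}\ell\rangle|Aw|^2$, this proves (i).

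**Part (ii).** By (6) and (7),

$$\log\det P_T=\sum_i\log(1+\Lambda^2\sigma_i)+O(B\log B).$$

Let $\theta(\tau)=\tau/(\nu+\tau)$. By (4) and (5),

$$\log\frac{\det P_{l+1}}{\det P_l}=\sum_i\log(1+b_i\lambda_i)+O(\eta D)=2\theta(\tau_l)+O(\mu_l+\eta D),$$

and $\tau_{l+1}=\theta(\tau_l)+O(\mu_l+\eta)$. We have

$$\theta(\tau)-(1-\nu)=\frac{\nu}{\nu+\tau}\big(\tau-(1-\nu)\big),$$

where the fraction is at most $13/17$ once $\tau\ge1/13$. Summing this contraction over the layers gives

$$\log\det P_T=2(1-\nu)T+O\Big(\log\frac8{\tau_0}+\sum_{l<T}\mu_l\Big).$$

Finally,

$$\mu_{l+1}\le e^\eta\max_i\lambda_i\psi_i\le\frac{e^\eta\psi\mu_l}{1+2\mu_l/13}.$$

Take logarithms and sum, using $\mu_l\le4$ and $\mu_T\ge1/(13B)$. This gives $\sum_{l<T}\mu_l\le C(\log_+\Lambda+\log B)$ and proves (ii). $\square$

### A.2 Proof of Thm. 2.2

*Proof.* **The batch.** Linear combinations of the functions $x\mapsto|w\cdot\hat x|$ are dense in $C([-1,1]^d)$, because the absolute value is continuous and not a polynomial (Leshno et al., 1993). Write $|t|=\phi(t)+\phi(-t)$ and average over small balls around $\pm w$. This gives an even, bounded, compactly supported $\alpha$ such that

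$$G(u)=\mathbb E_w[\alpha(w)\phi(w\cdot u)]\quad\text{satisfies}\quad|G(\hat x)-f(x)-\|f\|_\infty-2|\le\epsilon/2 ,$$

where $w$ is distributed like a first-layer row. The function $G$ is even, Lipschitz, and positively homogeneous, and $G(\hat x)\ge1$.

Take an $\omega$-net $\{x_i\}$ of the cube, with $\omega\in(0,1)$ chosen below. Put $p_i=\hat x_i/G(\hat x_i)$ and $X=\{\pm p_i\}$. Then $G=1$ on $X$. In this proof, constants $C_G$ depend on $G,d,\nu$, but not on $\omega,N,T,m$.

**The ReLU layer.** The batch mean is zero, so the features are $\Phi_j(u)=s_j\phi(w_j\cdot u)$. They are positively homogeneous and i.i.d. in $j$. For large $N$, the following hold with probability $1-\delta/4$:

1. $\Phi$ is $C_G$-Lipschitz.
2. The trace $\tau_0\le1$ of its batch covariance exceeds a positive number that depends only on $X$ and $\nu$.
3. Some $\ell$ with $|\ell|\le C_G$ satisfies $\langle\ell,\Phi(p)\rangle=1$ for all $p\in X$.

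The first two follow from the law of large numbers, since $s_j\le\nu^{-1/2}$ and $\Phi_j(p_1)\ne\Phi_j(-p_1)$ almost surely.

For the third, let $\xi_j=(\Phi_j(p))_{p\in X}$ and $\ell^0_j=\alpha(w_j)/s_j$. We have $|\ell^0_j|\le C_G$, since $\alpha$ has compact support and $\|p_i\|\le\sqrt{d+1}$. Moreover, $\frac1N\sum_j\ell_j^0\xi_j\to\mathbf 1$ almost surely. All $\xi_j$ lie almost surely in the range $V$ of $\mathbb E\xi_1\xi_1^\top$, and hence so does $\mathbf 1$. On $V$, the matrix $\frac1N\sum_j\xi_j\xi_j^\top$ has an invertible limit. A correction to $\ell^0$ whose norm tends to zero therefore makes the equations exact.

**The stack.** Apply Lemma 2.1 with $E=\mathbb R^N$ and failure probability $\delta/4$. The sum in (ii) is at most $B\log(1+\Lambda^2)$. Hence $\Lambda\ge\sqrt B/\omega$ for all $T$ beyond some $T_0$.

Let $\bar\Phi$ be the batch mean, and define

$$v=A\bar\Phi,\qquad e(x)=A\big(\Phi(\hat x)-G(\hat x)\bar\Phi\big).$$

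Since $\Sigma\ell=0$ and $\langle\ell,\bar\Phi\rangle=1$, part (i) gives $|v|\ge\Lambda/C_G$. It also shows that $e$ is $C_G\Lambda$-Lipschitz. By homogeneity,

$$e(x_i)=G(\hat x_i)\,A(\Phi(p_i)-\bar\Phi),$$

which has norm at most $C_G\sqrt B$ by (2). Thus $|e(x)|\le C_G\Lambda\omega$ on the whole cube.

**The output.** With $g$ the last row,

$$F_X(\hat x)=g(v)\,(G(\hat x)-1)+g(e(x)).$$

The image of $e$ can be covered by $(1+C_G\Lambda/t)^d$ balls of radius $t$. By (T2), $\mathbb E\sup_x|g(e(x))|\le C_G\Lambda\omega\sqrt{\log(2/\omega)}$. Also, $|g(v)|\ge\delta|v|/4$ with probability $1-\delta/4$. By Markov's inequality, with total probability $1-\delta$,

$$\sup_x\Big|\frac{F_X(\hat x)}{g(v)}+1-G(\hat x)\Big|\le C_G\,\delta^{-2}\omega\sqrt{\log(2/\omega)} .$$

Choose $\omega$ so that the right-hand side is at most $\epsilon/2$. $\square$

### A.3 Proof of Thm. 2.3

*Proof.* It suffices to treat one target at a time. Indeed, $\|q_k(h)\|\le Mn^2\|h\|^2$ gives $\|h_k\|\le(Mn^3)^{2^L}$. As a function of the at most $n^3L$ coefficients, $f(x)$ is a polynomial of degree at most $2^L$. By Markov's inequality for polynomials, its partial derivatives are bounded by $4^L(Mn^3)^{2^L}$. Rounding the coefficients thus gives an $\epsilon/2$-net of the targets whose log-cardinality is polynomial in $n$, $2^L$, and $\log(2M/\epsilon)$. A union bound over this net preserves the form of the size bound.

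**Parameters.** Let $c_*$ be a large integer, depending only on $\nu$ and $\phi$. Put

$$\mathcal V=\{\pm e_a\}_{a\le n}\cup\{e_a+e_b\}_{a<b\le n},\qquad B'=L|\mathcal V|,\qquad K=6\cdot9^Lc_*^{L+2}B',$$

$$H=\Big(\frac{2M}{\epsilon\delta}\Big)^K,\qquad H_k=H^{c_*^k},\qquad m=\lceil K\log H\rceil^8 .$$

For large $c_*$, the number $H$ exceeds $m^2/\delta$, $1/\epsilon$, and $(Mn^3)^{2^L}$. Define the scales

$$t_{L+1}=1/H_{L+2},\qquad t_k=t_{k+1}^9,\qquad\rho_k=t_k^2,\qquad r_k=t_k^3 .$$

In block $k$, the examples will have amplitude about $\rho_k$ and the queries about $r_k$. The intended gains and their cumulative products are

$$\Lambda_k=r_{k+1}/r_k^2=t_k^{-17/3},\qquad\Pi_1=r_1,\qquad\Pi_{k+1}=\Lambda_k\Pi_k .$$

Our choice of $K$ ensures

$$B'\log\Lambda_k\le K\log H. \tag{8}$$

All hidden layers have width $m$, and stack $k$ has depth $T_k=\lceil K\log\Lambda_k/(1-\nu)\rceil\le2K^2\log H$.

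**The batch.** The input space is $Y_0\oplus\dots\oplus Y_L\oplus\mathbb R^K$. Each $Y_k$ is a copy of $\mathbb R^n$ with embedding $\iota_k$, so that $\hat x=\iota_0h_0$. Write $Y_{\ge k}=Y_k\oplus\dots\oplus Y_L$. The batch consists of

- the point $0$;
- the clock $X_0=\{e_i/r_1\}_{i\le K}$, placed in the last summand;
- for $1\le k\le L$, the examples $X_k=\{p_{k,v}\}_{v\in\mathcal V}$, where

$$p_{k,v}=\Pi_k^{-1}\big(\rho_k\,\iota_{k-1}v-\rho_k^2\,\iota_kq_k(v)\big).$$

Thus $B=1+K+B'\le2K$, and the size bound holds. Note that $\|\Pi_kp_{k,v}\|\le1$. Let $O_k=X_0\cup\dots\cup X_{k-1}$.

**Induction hypothesis.** Let $u$ be the features that enter block $k$, or the output row if $k=L+1$. Put $\Delta_k(x)=u(x)-u(0)$. We claim that there is a linear map $J_k:Y_{\ge k-1}\to\mathbb R^m$, determined by the preceding layers, with the following properties.

(a) The map $(\alpha,y)\mapsto\sum_{p\in O_k}\alpha_p\Delta_k(p)+J_ky$ has all singular values in $[1/H_k,H_k]$.

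(b) For $p\in X_j$ with $j\ge k$, we have $|\Delta_k(p)-J_k\Pi_kp|\le H_k\rho_k\|\Pi_kp\|^2$.

(c) For all $x$ in the cube, $|\Delta_k(\hat x)-r_kJ_k\iota_{k-1}h_{k-1}(x)|\le H_kr_k^3$.

In step $k$, we write $a\lesssim b$ for $a\le H_k^Cb$, and $\tilde O(b)$ for a vector of norm $\lesssim b$. The base case uses $H_0=H$. The exponents $C$ never depend on $k$ or $c_*$, and only finitely many occur. We choose $c_*$ much larger than all of them. Then $H_k^C\le H_{k+1}$, and a factor $t_k$ outweighs every such $H_k^C$.

There are $2L+2$ random steps. Each will fail with conditional probability at most $\delta'=\delta/(2L+2)$.

**Base case.** The initial linear layer gives $\Delta_1(x)=\operatorname{diag}(s_j)Wx$. Take $J_1=r_1^{-1}\operatorname{diag}(s_j)W$. Then (b) and (c) hold without error, and the map in (a) is given by the same matrix on the whole input space.

With probability $1-\delta'$, the singular values of $W$ are $\gtrsim1$ and $\lesssim1$ by (T1), and every row has an entry of magnitude at least $H^{-3}$ in the first clock coordinate. For every function $\chi$ on the batch,

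$$\operatorname{Var}_X\chi\ge B^{-2}\sum_{p\in X_0}(\chi(p)-\chi(0))^2. \tag{9}$$

Also, all batch points have norm at most $1/r_1$. Hence $r_1\lesssim s_j\lesssim r_1$ for all $j$, which proves (a).

**Induction step 1: the activation layer.** Abbreviate $t=t_k$, $\rho=\rho_k$, and $r=r_k$. For $y\in Y_{\ge k-1}$ and a symmetric $n\times n$ matrix $S$, put

$$\zeta_j(y)=s_jg_j(J_ky),\qquad\zeta_j[S]=\sum_{a,b}S_{ab}\,\zeta_j(\iota_{k-1}e_a)\,\zeta_j(\iota_{k-1}e_b).$$

With $z_j^0=z_j(0)$, define a linear map $\Theta$ by

$$\Theta(\alpha,y,S)_j=\sum_{p\in O_k}\alpha_p\big(\phi(z_j(p))-\phi(z_j^0)\big)+\phi'(z_j^0)\zeta_j(y)+\tfrac12\phi''(z_j^0)\zeta_j[S].$$

Its domain has dimension at most $2K$. We show that its singular values are $\gtrsim1$ and $\lesssim1$.

Except with probability $m/H^2$, all rows have Euclidean norm at most $H$. Every coordinate of $\Theta$ is then a linear form of norm $\lesssim1$, which gives the upper bound.

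For the lower bound, fix a unit vector $(\alpha,y,S)$ and let $\beta=\|(\alpha,y)\|$. The coordinates of $\Theta(\alpha,y,S)$ are i.i.d. values $\vartheta(g_j)$ of a function of one row. We bound $\vartheta$ in two ways.

First, replacing $g$ by $-g$ preserves $s$ and negates $z$. Admissibility implies $\phi'(z)+\phi'(-z)=1$ and $\phi''(z)=\phi''(-z)$. Therefore

$$\vartheta(g)-\vartheta(-g)=s\,g(w),\qquad w=\sum_p\alpha_p\Delta_k(p)+J_ky .$$

By (a), $|w|\ge\beta/H_k$. The expected batch variance of $g(u)$ is at most one, so $s\ge1/4$ with probability at least $0.9$. Moreover, $|g(w)|\ge|w|/2$ with probability at least $0.6$. By symmetry,

$$\Pr\big(|\vartheta(g)|\ge\beta/(16H_k)\big)\ge1/4. \tag{10}$$

Second, $|z^0|\le\nu^{-1/2}|g(u(0)-\bar u)|$, and $|u(0)-\bar u|\le\sqrt B$ by (2). Thus $|\phi''(z^0)|\ge|\phi''(0)|/2$ with probability at least $\pi_0=c/\sqrt B$. By (a), $\zeta[S]/s^2$ is a quadratic form in a Gaussian vector with covariance at least $H_k^{-2}I$. Its second moment is therefore at least $H_k^{-4}\|S\|^2$.

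By (T3) and Markov's inequality, three bounds hold outside an event of probability $\pi_0/2$: we have $|\zeta[S]|/s^2\gtrsim\|S\|$, we have $s\gtrsim1$, and the first two terms of $\vartheta$ have magnitude $\lesssim\beta$. Hence

$$\Pr\big(|\vartheta(g)|\ge H_k^{-C}\|S\|-H_k^C\beta\big)\ge\pi_0/2. \tag{11}$$

Use (10) if $\beta\ge H_k^{-2C}/4$, and (11) otherwise. In both cases, each neuron satisfies $|\vartheta(g_j)|\gtrsim1$ with probability at least $c/\sqrt B$.

Now take a net of the unit sphere whose mesh is a sufficiently high constant power of $1/H_k$. It has at most $H_k^{CK}$ points. The probability that some net point has no such neuron is at most $H_k^{CK}e^{-cm/\sqrt B}\le\delta'/2$, since $\log H_k\le K\log H$. The upper bound on the coordinates extends the lower bound from the net to the sphere. As $|w|\ge\max_j|w_j|/\sqrt m$, the claim follows.

Let $\Delta'(x)$ be the features after the activation, minus their value at $0$. Let $\hat q_k$ be the linear map on symmetric matrices with $\hat q_k(hh^\top)=q_k(h)$, and put

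$$\Theta'(h,S)=\Theta\big(0,\ \iota_{k-1}h-\iota_k\hat q_k(S),\ S\big).$$

We have $z_j(x)-z_j^0=s_jg_j(\Delta_k(x))$. With $h=h_{k-1}(x)$, Taylor's theorem and (a)–(c) give

$$\Delta'(p_{k,v})=\Theta'(\rho v,\rho^2vv^\top)+\tilde O(\rho^3), \tag{12}$$

$$\Delta'(\hat x)=\Theta'(rh,r^2hh^\top)+r^2\,\Theta(0,\iota_kh_k(x),0)+\tilde O(r^3), \tag{13}$$

$$\Delta'(p)=\Theta(0,\Pi_kp,0)+\tilde O(\|\Pi_kp\|^2)\qquad(p\in X_j,\ j>k). \tag{14}$$

In (13), the second term cancels the label term contained in $\Theta'$. In (14), $p\in Y_{\ge k}$ and $\|\Pi_kp\|\le\Pi_k/\Pi_j\le1/\Lambda_k$.

**Induction step 2: the gain of the stack.** The batch covariance $\Sigma$ after the activation has rank at most $K+B'$. Its trace is at most $4$, since $|\phi'|\le2$. By (9) and the lower bound on $\Theta$, its $K$ largest eigenvalues are $\gtrsim1$.

Let $E$ be spanned by the range of $\Theta$ and the batch differences. Apply Lemma 2.1 to $E+\mathbb Re_i$ for every $i\le m$, each time with failure probability $\delta'/m$. These spaces have dimension at most $4K$, so our $m$ and $T_k$ meet the assumptions.

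With $\lambda=\log_+\Lambda$, the eigenvalue bounds give

$$\sum_i\log(1+\Lambda^2\sigma_i)=2K\lambda+O(K\log H_k+B'\lambda).$$

Part (ii) and the choice of $T_k$ then imply

$$K\,|\lambda-\log\Lambda_k|\le C(K\log H_k+B'\lambda).$$

Since $K\ge2CB'$, inequality (8) yields $|\lambda-\log\Lambda_k|\le C\log H_k$. In particular, $\lambda>0$ and

$$\Lambda_k\lesssim\Lambda\lesssim\Lambda_k .$$

Applying part (i) to the coordinate vectors gives $|Aw|\le2\sqrt m\,\Lambda|w|\lesssim\Lambda_k|w|$ for all $w\in\mathbb R^m$.

We have $\Delta_{k+1}=A\Delta'$, and we define

$$J_{k+1}y=\Lambda_k^{-1}A\,\Theta(0,y,0)\qquad(y\in Y_{\ge k}).$$

**Induction step 3: properties (b) and (c).** Applying $A$ to (14) leaves an error

$$\lesssim\Lambda_k\|\Pi_kp\|^2=\Lambda_k^{-1}\|\Pi_{k+1}p\|^2\le\rho_{k+1}\|\Pi_{k+1}p\|^2 .$$

This proves (b).

The pairs $(v,vv^\top)$ with $v\in\mathcal V$ form a basis of the space of pairs $(h,S)$. Indeed, sums and differences of the pairs for $\pm e_a$ give the diagonal and linear parts, and $e_a+e_b$ then gives the off-diagonal parts. Hence there are unique linear forms $c_v(h,S)$ with

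$$\sum_vc_v\,(\rho v,\rho^2vv^\top)=(h,S),\qquad\sum_v|c_v|\lesssim\frac{\|h\|}\rho+\frac{\|S\|}{\rho^2}.$$

By (12), the linear map $Z(h,S)=\sum_vc_v(h,S)\Delta'(p_{k,v})$ satisfies

$$Z(h,S)=\Theta'(h,S)+\tilde O(\rho^2\|h\|+\rho\|S\|). \tag{15}$$

Insert $(rh,r^2hh^\top)$ with $h=h_{k-1}(x)$. Then $\sum_v|c_v|\lesssim r/\rho=t$. Since $Z$ is a combination of batch differences, (2) gives $|AZ|\lesssim t$. The errors in (13) and (15) are $\tilde O(t^7)$. Therefore

$$\Delta_{k+1}(\hat x)=r^2\Lambda_k\,J_{k+1}\iota_kh_k(x)+\tilde O(t+\Lambda_kt^7).$$

We have $r^2\Lambda_k=r_{k+1}$ and $\Lambda_kt^7\le t=r_{k+1}^3$. This proves (c).

**Induction step 4: property (a).** The upper bound follows from (2) and the bounds on $A$ and $\Theta$. For the lower bound, consider

$$\Xi(\alpha,h,S,y)=\Theta(\alpha,y,0)+Z(h,S),\qquad y\in Y_{\ge k}.$$

By (15), it differs in operator norm by $\lesssim\rho$ from the map

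$$(\alpha,h,S,y)\mapsto\Theta\big(\alpha,\ y+\iota_{k-1}h-\iota_k\hat q_k(S),\ S\big).$$

The latter is $\Theta$ composed with a triangular change of variables whose inverse has norm $\lesssim1$. So the smallest singular value of $\Xi$ is $\gtrsim1$. Every linear form $\chi$ on its domain can thus be written as $\langle\ell,\Xi(\cdot)\rangle$ with $\ell\in E$ and $|\ell|\lesssim\|\chi\|$.

Fix a unit vector $(\alpha^*,y^*)\in\mathbb R^{O_{k+1}}\times Y_{\ge k}$, and take

$$\chi(\alpha,h,S,y)=\sum_{p\in O_k}\alpha_p^*\alpha_p+\sum_v\alpha^*_{p_{k,v}}c_v(h,S)+\Lambda_k\,y^*\!\cdot y .$$

The resulting $\ell$ has $|\ell|\lesssim\rho^{-2}+\Lambda_k\lesssim\Lambda_k$ and satisfies

$$\langle\ell,\Delta'(p)\rangle=\alpha_p^*\quad(p\in O_{k+1}),\qquad\langle\ell,\Theta(0,y,0)\rangle=\Lambda_k\,y^*\!\cdot y .$$

By (14), the remaining batch points have $|\Delta'(p)|\lesssim1/\Lambda_k$. Hence $|\langle\ell,\Delta'(p)\rangle|\lesssim1$ on the whole batch, and $\langle\ell,\Sigma\ell\rangle\lesssim1$. The vector

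$$w=\sum_{p\in O_{k+1}}\alpha^*_p\Delta'(p)+\Lambda_k^{-1}\Theta(0,y^*,0)$$

satisfies $\langle\ell,w\rangle=1$. Lemma 2.1(i) gives $|Aw|\gtrsim1$. This proves (a) and completes the induction.

**The output.** Let $v=J_{L+1}\iota_Le_1$, so that $|v|\gtrsim1$ by (a). With probability $1-\delta'$, the last row $g$ has norm $\lesssim1$ and satisfies $|g(v)|\gtrsim1$. By (c), uniformly on the cube,

$$\Big|\frac{F_X(\hat x)-F_X(0)}{r_{L+1}\,g(v)}-f(x)\Big|\le H_{L+1}^C\,r_{L+1}^2\le\frac1H\le\epsilon .\qquad\square$$

### A.4 Proof of Cor. 2.4

*Proof.* Divide the activations of layer $l$ by $M^l$. By homogeneity, the target equals $M^{L_0+1}$ times a ReLU network whose neurons have $\ell_1$-norm at most one. All its pre-activations lie in $[-1,1]$.

Replace the ReLU by its Bernstein polynomial of degree $R$ on $[-1,1]$. This polynomial takes values in $[0,1]$, has error at most $R^{-1/2}$, and has monomial coefficients of magnitude at most $2^R$. The pre-activations remain in $[-1,1]$, and the errors add up over the layers. With $R=\lceil(2L_0M^{L_0+1}/\epsilon)^2\rceil$, the target changes by at most $\epsilon/2$.

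Each hidden layer can now be computed by one quadratic layer for the affine map, $\lceil\log_2R\rceil$ layers for all powers up to $R$, and one layer for their linear combination. One further layer computes the output. The resulting quadratic network has width $nR+1$, coefficient bound $2^R$, and a depth $L$ with $2^L\le2(8R)^{L_0}$. Theorem 2.3 with accuracy $\epsilon/2$ gives the claim. $\square$
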